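\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Unif}{Unif}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcX}{\mathcal{X}}

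\title{The Dimension Price of Smoothness Adaptive Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression (KRR) saturates when its kernel has finite smoothness. The fixed bandwidth Gaussian kernel has been proposed as a cure, notably for hypothesis transfer learning, where one kernel must serve functions of very different smoothness. We determine what such a cure costs when the covariates have intrinsic dimension $d$ in $\R^D$. For a broad class of infinitely smooth isotropic kernels, we find the worst-case risk of optimally tuned, clipped KRR over $\alpha$-H\"older functions up to constants. If the spectrum decays like $\exp(-\|\omega\|^\gamma)$, the rate is $n^{-2\alpha/(2\alpha+d_\gamma)}$ with $d_\gamma=d+\min(\gamma,1)(D-d)$. Gaussian and inverse multiquadric kernels therefore pay the full ambient dimension. They do so even on an arbitrarily small $C^\infty$ perturbation of any compact manifold, such as a circle. We then prove that no isotropic kernel on $\R^D$, $D\ge3$, is rate optimal for all $\alpha$ and $d$, and we construct a non-stationary kernel that is. With this kernel, two-phase transfer learning adapts to both smoothness levels and to the intrinsic dimension with no logarithmic loss. With the Gaussian kernel it can be polynomially worse than ignoring the source.
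\end{abstract}

\section{Introduction}

Two numbers govern the accuracy of nonparametric regression: the smoothness $\alpha$ of the regression function and the dimension $d$ of the set that carries the covariates. The best possible squared error from $n$ observations is of order $n^{-2\alpha/(2\alpha+d)}$ \citep{stone}. The dimension $d$ is often far smaller than the number $D$ of recorded variables, which is a standard explanation for the practical success of nonparametric methods. Neither $\alpha$ nor $d$ is known, so a method has to adapt to both.

Hypothesis transfer learning (HTL) \citep{kuzborskij,du} makes this demand twice. It learns a rough function from a large source sample and then a smooth offset from a small target sample. If both phases use kernel ridge regression (KRR), the saturation of KRR can erase the benefit of the smooth offset. \citet{lin24} therefore asked for a single kernel that is optimal at every smoothness when only the ridge parameter is tuned. They proposed the fixed bandwidth Gaussian kernel and built their algorithm SATL on it, as an alternative to the variable bandwidths of \citet{eberts} and \citet{hamm}. Their analysis concerns full-dimensional covariates. Variable bandwidths, however, also adapt to the intrinsic dimension up to logarithms \citep{hamm}. This leads to our question:
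\begin{center}
\textit{Can one fixed kernel adapt to every smoothness and every intrinsic dimension,\\ and how much do the usual kernels lose?}
\end{center}

\paragraph{Main contributions.} We answer both parts.

We attach to a smooth isotropic kernel an \emph{order} $q(k)$, the degree of the polynomials that it fits when it resolves the length scale $1/k$. We prove that the effective number of parameters is $k^dq(k)^{D-d}$ in the worst case, where an optimal method needs $k^d$. This gives the risk of optimally tuned KRR up to constants (Theorem~\ref{thm:rate}). For the Gaussian kernel $q(k)=k$, and the rate is $n^{-2\alpha/(2\alpha+D)}$ whatever $d$ is.

The loss does not require a rough support. Every compact submanifold has an arbitrarily small smooth perturbation on which the uniform distribution attains the worst-case exponent, even if the ridge parameter is chosen by validation (Theorem~\ref{thm:manifold}).

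No other isotropic kernel avoids the conflict: it either saturates or loses an unbounded factor at every smoothness (Theorem~\ref{thm:impossible}). The obstruction disappears for general kernels. We give an explicit non-stationary kernel that is rate optimal for all $\alpha$ and $d$ at once (Theorem~\ref{thm:universal}), and we derive the consequences for HTL (Theorem~\ref{thm:transfer}).

\subsection{Related Literature}

\textbf{Fixed smooth kernels}: The saturation of KRR was proved by \citet{li23}. A fixed Gaussian kernel approximates Sobolev functions only at a logarithmic rate in its norm \citep{smale}, and \citet{lin24} had the idea of compensating with an exponentially small ridge parameter. \citet{lin25} treat spectral algorithms under an assumption on the eigenfunctions. \citet{dommel} obtain the rate $n^{-\alpha/(\alpha+2D)}$ on the cube. These works concern full-dimensional covariates, and we use none of their results; Appendix~\ref{app:compare} gives a comparison. \citet{karvonen} argue against the Gaussian kernel in Gaussian process regression on other grounds. The resemblance between smooth kernels and polynomial regression is well known in the limit of large bandwidth \citep{barthelme}.

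\textbf{Intrinsic dimension}: Intrinsic rates are known for local polynomials \citep{bickel}, rescaled Gaussian processes \citep{yang} and Gaussian KRR with a tuned bandwidth \citep{hamm}. For a fixed kernel, \citet{altschuler19} bound the effective dimension of the Gaussian kernel on manifolds with uniformly controlled chart derivatives. \citet{altschuler23} show that the numerical rank of a smooth isotropic kernel on an algebraic variety is governed by the dimension of the variety. \citet{takhanov} bounds the risk of KRR through Kolmogorov widths of the support. These upper bounds suggest that fixed kernels exploit low dimension. We know of no earlier lower bound showing that they fail to.

\textbf{Transfer learning}: Offsets that are smoother than the source were studied by \citet{wang16}, \citet{du} and \citet{lin24}. We keep their two-phase algorithm and change the kernel.

\section{Preliminaries}

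\paragraph{Problem Formulation.} Let $\mcX=[0,1]^D$. We observe i.i.d.\ pairs
\[
y_i=f(x_i)+\epsilon_i,\qquad x_i\sim P,\qquad i=1,\dots,n,
\]
where $P$ is an unknown distribution on $\mcX$. Errors are measured in the norm $\|\cdot\|_P$ of $L_2(P)$. The noise is $N(0,\sigma^2)$ with $\sigma>0$ and is independent of the covariates. Our upper bounds use only $\E[\epsilon\mid x]=0$ and $\E[\epsilon^2\mid x]\le\sigma^2$.

\paragraph{Non-Transfer Scenario.} For a kernel $K$ with Gram matrix $\bK$ and a ridge parameter $\lambda>0$, KRR predicts $\sum_iw_{\lambda,i}(x)y_i$, where
\[
w_\lambda(x)=(\bK+n\lambda I)^{-1}\big(K(x,x_i)\big)_{i\le n}.
\]
Our regression functions are bounded by $1$. As in \citet{hamm}, we apply $\clip(t)=\max(-1,\min(t,1))$ to the prediction. All our lower bounds hold with or without clipping.

\paragraph{Transfer Learning Framework.} Offset transfer runs KRR on the residuals of a \emph{base hypothesis} $f_0$, a bounded function obtained independently of the sample:
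\begin{equation}\label{eq:est}
\hat f_\lambda(x)=\clip\Big(f_0(x)+\sum_{i=1}^nw_{\lambda,i}(x)\,(y_i-f_0(x_i))\Big).
\end{equation}
We take $f_0=0$ unless stated otherwise. \emph{Validation} over a finite set $\Lambda$ computes $\hat f_\lambda$, $\lambda\in\Lambda$, from the first $\lceil n/2\rceil$ observations and keeps the one with the least squared error on the rest.

\paragraph{Model Assumptions.} We use the box-counting condition of \citet{hamm}. Fix a constant $A\ge2^{D+1}$ and an integer $1\le d\le D$. Cubes are axis-parallel.

\begin{assumption}[Intrinsic dimension]
$P$ belongs to the class $\mcP_d$ of distributions on $\mcX$ whose support can be covered by at most $Ar^{-d}$ cubes of side $r$, for every $0<r\le1$.
\end{assumption}

\begin{assumption}[Smoothness]
For some $\alpha>0$, $f$ belongs to the H\"older ball $\mcF_\alpha$ on $\R^D$. That is, with $p=\lceil\alpha\rceil-1$, its derivatives of order at most $p$ are bounded by $1$, and those of order $p$ are $(\alpha-p)$-H\"older with constant $1$.
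\end{assumption}

We use H\"older balls because Sobolev functions lose smoothness when restricted to a null set. The performance of a kernel is
\[
\mcR_n(K;\alpha,d)=\sup_{P\in\mcP_d}\ \inf_{\lambda>0}\ \sup_{f\in\mcF_\alpha}\E\|\hat f_\lambda-f\|_P^2 ,
\]
so $\lambda$ may depend on $\alpha$ and on $P$. The uniform distribution on $[0,1]^d\times\{0\}$ lies in $\mcP_d$. Hence no estimator has worst-case risk of smaller order than $n^{-2\alpha/(2\alpha+d)}$ \citep{stone}.

\begin{assumption}[Isotropy]\label{as:iso}
$K(x,x')$ is a continuous non-constant function of $\|x-x'\|$ with $K(x,x)=1$, and it is positive semi-definite on $\R^{D+1}$.
\end{assumption}

The Gaussian, Mat\'ern and inverse multiquadric kernels are positive definite in every dimension, so they qualify. By Bochner's theorem, $K(x,x')=\E e^{i\Omega\cdot(x-x')}$ for a rotation invariant random vector $\Omega\in\R^{D+1}$. We write $\varrho=\|\Omega\|$.

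\section{Target-Only KRR with Fixed Kernels}

For real $k,J\ge1$, define
\[
\tau(k,J)=\E\big[\min(1,\varrho/k)^{2J}\big],\qquad \tau(k)=\tau(k,k).
\]
This quantity is positive and nonincreasing in both arguments. It bounds the squared error made by replacing the kernel's features with polynomials of degree about $J$ on cubes of side $J/k$ (Lemma~\ref{lem:thin}).

\begin{definition}[Order]
Let $q$ be an unbounded nondecreasing function on $[1,\infty)$ with $q(1)=1$ and $q(k)/k$ nonincreasing. A kernel satisfying Assumption~\ref{as:iso} has \emph{order $q$} if, for some $b\ge2$ and all large $k$,
\begin{equation}\label{eq:order}
\tau(bk,bq(k))\le e^{-q(k)}\tau(k).
\end{equation}
\end{definition}

\begin{proposition}[Examples]\label{prop:examples}
Let $K$ satisfy Assumption~\ref{as:iso}. The conditions below are for large $R$.
\begin{enumerate}
\item If $\mbP(\varrho>R)\le e^{-cR^\gamma}$ with $\gamma>1$, then $K$ has order $k$. This covers Gaussian and band-limited kernels.
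\item If $-\log\mbP(\varrho>R)\asymp R^\gamma$ with $0<\gamma\le1$, then $K$ has order $k^\gamma$. The case $\gamma=1$ covers the inverse multiquadrics $(1+\|x-x'\|^2)^{-s}$, $s>0$.
\item If $\mbP(\varrho>R)\asymp\exp\{-(\log R)^{1+a}\}$ with $0<a\le1$, then $K$ has order $(1+\log k)^a$.
\end{enumerate}
\end{proposition}

Our first result shows that the order enters the risk raised to the codimension of the data.

\begin{theorem}[Exact Rate]\label{thm:rate}
Let $K$ have order $q$, let $\alpha>0$ and $1\le d\le D$, and let $k_n$ solve $k^{2\alpha+d}q(k)^{D-d}=n$. Then
\[
\mcR_n(K;\alpha,d)\asymp k_n^{-2\alpha}=\left(\frac{q(k_n)^{D-d}}{n}\right)^{\frac{2\alpha}{2\alpha+d}} .
\]
The upper bound is attained, uniformly in $P$ and $f$, by $\lambda=\tau(k_n)k_n^{-d}$. In particular, if $q(k)=k^\gamma$ with $0<\gamma\le1$, then
\[
\mcR_n(K;\alpha,d)\asymp n^{-\frac{2\alpha}{2\alpha+d_\gamma}},\qquad d_\gamma=d+\gamma(D-d).
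\]
\end{theorem}

\begin{remark}
For $d=D$, every kernel with an order attains the minimax rate at every smoothness, uniformly over all distributions on the cube. The robustness that \citet{lin24} sought thus holds on H\"older balls, and it is not special to the Gaussian kernel. For $d<D$ the kernels separate, and the Gaussian kernel is among the worst.
\end{remark}

The mechanism is as follows. At a given $\lambda$, KRR behaves like a polynomial fit of degree $q(k)$ on cubes of side $q(k)/k$. Where the support is flat, this resolves the scale $1/k$ and nothing finer. Where the support is not close to an algebraic set, all $q(k)^D$ monomials can be told apart in each of $(k/q(k))^d$ cubes, and all of them are fitted to the noise. A support that contains both kinds of region suffers the bias of the first and the variance of the second.

The least favorable distribution in Theorem~\ref{thm:rate} depends on $n$. The next theorem obtains the same exponent on one fixed smooth manifold. Its minimum is inside the expectation, so it covers every data-driven choice among the candidates.

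\begin{theorem}[Smooth Manifolds]\label{thm:manifold}
Let $\mcM_0\subset(0,1)^D$ be a compact $C^\infty$ submanifold of dimension $1\le d<D$. There is a $C^\infty$ submanifold $\mcM$, as close to $\mcM_0$ in the $C^\infty$ topology as we wish, whose uniform distribution $P$ has the following property. For every kernel of order $k^\gamma$, $0<\gamma\le1$, and every $\alpha>0$, there is $c>0$ such that, for all large $n$, every finite $\Lambda\subset(0,\infty)$ and every base hypothesis,
\[
\sup_{f\in\mcF_\alpha}\E\min_{\lambda\in\Lambda}\|\hat f_\lambda-f\|_P^2\ \ge\ \frac{c}{|\Lambda|^2(\log n)^{5D}}\ n^{-\frac{2\alpha}{2\alpha+d_\gamma}} .
\]
\end{theorem}

\begin{remark}\label{rem:sphere}
On a round $d$-sphere, every kernel with an order attains $n^{-2\alpha/(2\alpha+d)}$ (Appendix~\ref{app:rate}). So the Gaussian kernel has the one-dimensional rate on a circle in $\R^D$, and the $D$-dimensional exponent on smooth curves arbitrarily close to that circle.
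\end{remark}

\begin{remark}
The lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:manifold} depend on the estimator only through its linearity and the norms $\|w_\lambda(x)\|$. They therefore hold for every spectral filter with $\phi_\lambda(t)\asymp(t+\lambda)^{-1}$, including gradient flow and iterated ridge regression.
\end{remark}

A slowly growing order makes the loss small. One may hope that some isotropic kernel, perhaps with an irregular spectrum, removes it. The next theorem assumes no regularity and rules this out.

\begin{theorem}[No Isotropic Kernel Adapts]\label{thm:impossible}
Let $K$ satisfy Assumption~\ref{as:iso} and let $1\le d<D$. At least one of the following holds.
\begin{enumerate}
\item (Dimension effect) For every $\alpha>0$, $\ \limsup_n n^{2\alpha/(2\alpha+d)}\mcR_n(K;\alpha,d)=\infty$.
\item (Saturation effect) There is $\delta>0$ such that, for every $\alpha>0$, $\ \limsup_n n^{1-\delta}\mcR_n(K;\alpha,d)>0$.
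\end{enumerate}
In either case, KRR with $K$ misses the minimax rate for all sufficiently large $\alpha$.
\end{theorem}

For $d\le D-2$ we may apply the theorem inside a coordinate hyperplane. It then covers every continuous non-constant isotropic kernel on $\R^D$.

In an isotropic kernel, high polynomial degrees become available at the finest resolved scale, where they are most expensive. We now build a kernel in which each additional degree costs one dyadic scale. Fix $\chi\in C_c^\infty((-1,1)^D)$ with $\chi\ge0$ and $\sum_{a\in\Z^D}\chi(x-a)=1$. For $j\ge0$, $a\in\Z^D$ and a multi-index $\beta$, put $\phi_{j,a,\beta}(x)=\chi(2^jx-a)(2^jx-a)^\beta$, and define
\begin{equation}\label{eq:kstar}
K^\star(x,x')=\sum_{j,a,\beta}2^{-(j+|\beta|)^2}\,\phi_{j,a,\beta}(x)\,\phi_{j,a,\beta}(x').
\end{equation}
This kernel is $C^\infty$ and does not depend on $n$, $\alpha$, $d$ or $P$.

\begin{theorem}[A Kernel That Adapts]\label{thm:universal}
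Let $\hat f$ be KRR with kernel $K^\star$, validated over $\Lambda_n=\{2^{-\ell^2}:\ell=0,\dots,\lfloor\log_2n\rfloor\}$. For every $\alpha>0$ and $1\le d\le D$, there is $C$ such that, for all $n\ge2$,
\[
\sup_{P\in\mcP_d}\sup_{f\in\mcF_\alpha}\E\|\hat f-f\|_P^2\le Cn^{-\frac{2\alpha}{2\alpha+d}} .
\]
\end{theorem}

Kernels assembled from dyadic translates go back at least to \citet{opfer}. What matters in \eqref{eq:kstar} is that the weight depends on $j+|\beta|$.

\section{Smoothness and Dimension Adaptive Transfer Learning}

Consider independent source and target samples of sizes $n_S\ge n_T\ge2$, with regression functions $f_S,f_T$ and a common covariate distribution $P$. With the Gaussian kernel, Algorithm~\ref{alg} is SATL \citep{lin24}, apart from clipping and the choice of candidates.

\begin{algorithm}[ht]
\caption{Two-phase transfer with a fixed kernel}\label{alg}
\textbf{Input:} Source and target samples, a kernel $K$, candidate sets $\Lambda_S$ and $\Lambda_T$.
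\begin{algorithmic}[1]
\State Compute $\hat f_S$ from the source sample by \eqref{eq:est} with $f_0=0$, validated over $\Lambda_S$.
\State Compute $\hat f_T$ from the target sample by \eqref{eq:est} with $f_0=\hat f_S$, validated over $\Lambda_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

For $m\ge m_0>0$, let
$\Theta=\{(f_S,f_T):f_S\in\mcF_{m_0},\ f_T-f_S\in\mcF_m,\ \|f_T\|_\infty\le1\}$.

\begin{theorem}[Transfer Learning]\label{thm:transfer}
Put $r=n_S^{-\frac{2m_0}{2m_0+d}}+n_T^{-\frac{2m}{2m+d}}$.
\begin{enumerate}
\item (\textbf{Lower bound}) Every estimator $\tilde f$ based on both samples has $\sup_{\mcP_d,\Theta}\E\|\tilde f-f_T\|_P^2\ge cr$.
\item (\textbf{Upper bound}) With $K=K^\star$, $\Lambda_S=\Lambda_{n_S}$ and $\Lambda_T=\Lambda_{n_T}$, we have $\sup_{\mcP_d,\Theta}\E\|\hat f_T-f_T\|_P^2\le Cr$.
\item (\textbf{Gaussian kernel}) Let $P$ be as in Theorem~\ref{thm:manifold}, let $K$ be Gaussian with any fixed bandwidth, and let $|\Lambda_T|=O(\log n_T)$. For large $n_T$, whatever $n_S$ and $\Lambda_S$ are,
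\[
\sup_\Theta\E\|\hat f_T-f_T\|_P^2\ge c\,(\log n_T)^{-5D-2}\,n_T^{-\frac{2m}{2m+D}} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The minimax rate without source data is $n_T^{-2m_0/(2m_0+d)}$. The bound in part~3 is polynomially larger whenever $m/m_0<D/d$. On a curve in $\R^{20}$, the offset may have to be twenty times as smooth as the source before Gaussian transfer matches the exponent of the best target-only method.
\end{remark}

\section{Discussion}

For isotropic kernels, freedom from saturation is paid for in dimension, and Theorem~\ref{thm:rate} gives the price. Tuning the Gaussian bandwidth is unnecessary for adapting to smoothness, but it is necessary for adapting to dimension. Alternatively, one can give up stationarity and keep a single tuning parameter.

Our results are asymptotic and assume exact arithmetic, since the optimal ridge parameters are smaller than any power of $n$. We have $\log(1/\lambda)\asymp k_n\log k_n$ for the Gaussian kernel and $\log(1/\lambda)\asymp(\log n)^2$ for $K^\star$. Two questions remain open. We do not know whether Theorem~\ref{thm:impossible} extends to all translation invariant kernels. We also do not know the rate of the Gaussian kernel on a statistically homogeneous random manifold, since our examples combine two kinds of region.

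\newpage
\appendix
{\noindent\LARGE\textbf{Appendix}}

\section{Notation}

The constants $c,C>0$ may change from line to line. They may depend on $D$, $A$, $\sigma$, the smoothness, the kernel and the manifold, but never on $n$, $k$, $J$ or $\lambda$. Numbered constants depend only on $D$. We write $\|\cdot\|$ for the Euclidean norm, $B_R$ for the centered ball of radius $R$ in $\R^D$, and $\|g\|_2$ for the norm of $L_2(\R^D)$. We split $x=(u,v)\in\R^d\times\R^{D-d}$.

The \emph{spectrum} of a function is the support of its Fourier transform. Multiplying by a polynomial does not enlarge it. With $\sinc t=\sin(t)/t$, the function $\sinc(at)^\nu$ has spectrum in $[-a\nu,a\nu]$ and is bounded by $\min(1,|at|^{-\nu})$.

The letter $\mu$ denotes a finitely supported signed measure on $\mcX$, with total variation $\|\mu\|_1$. We put
\[
\mu(g)=\int g\,d\mu,\qquad\hat\mu(\omega)=\int e^{i\omega\cdot x}\,d\mu(x),\qquad\|\mu\|_K^2=\iint K\,d\mu\,d\mu .
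\]
For $N\ge1$, a set $E\subset\mcX$ is \emph{$(N,t)$-thin} if, for some feature map of $K$ into a real Hilbert space, the features of all points of $E$ lie within squared distance $t$ of one subspace of dimension at most $N$. This is a bound on a Kolmogorov width.

\section{Foundations}

\subsection{Leave-One-Out Bounds}

Here $K$ is any bounded kernel. The arguments adapt the leave-one-out analysis of \citet{forster} and \citet{mourtada} to ridge regression. Define
\[
s_\lambda(x)=\frac1{n\lambda}\min_{w\in\R^n}\Big\{\big\|\delta_x-\textstyle\sum_iw_i\delta_{x_i}\big\|_K^2+n\lambda\|w\|^2\Big\}.
\]
The minimizer is $w_\lambda(x)$. So, with $\mu_x=\delta_x-\sum_iw_{\lambda,i}(x)\delta_{x_i}$,
\begin{equation}\label{eq:s}
\|w_\lambda(x)\|^2\le s_\lambda(x),\qquad\|\mu_x\|_K^2\le n\lambda s_\lambda(x).
\end{equation}
Diagonalizing $\bK$ shows that $\|w_\lambda(x)\|$ is nonincreasing in $\lambda$.

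\begin{lemma}\label{lem:lev}
Let $E$ be $(N,t)$-thin and $\bar N=(N+2t/\lambda)/P(E)$. Let $x\sim P(\cdot\mid E)$ be independent of the sample. If $n\ge20\bar N$, then $s_\lambda(x)\le20\bar N/n$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Let $x_0,\dots,x_n$ be i.i.d.\ from $P$, let $\bK_E$ be the Gram matrix of those in $E$, and put $H=\bK_E(\bK_E+n\lambda I)^{-1}$. Projecting the features onto the subspace writes $\bK_E$ as a sum of two positive semi-definite matrices, one of rank at most $N$ and one of trace at most $(n+1)t$. By Weyl's inequality, the eigenvalues of $\bK_E$ beyond the $N$th sum to at most $(n+1)t$. Hence
\begin{equation}\label{eq:trace}
\tr H\le N+2t/\lambda .
\end{equation}
Suppose $x_0\in E$. Restricting the minimum that defines $s_\lambda(x_0)$ to weights on points of $E$ gives a number $s'\ge s_\lambda(x_0)$. The Schur complement formula gives $H_{00}=s'/(1+s')$. By exchangeability and \eqref{eq:trace}, $\E[s_\lambda(x)/(1+s_\lambda(x))]\le\bar N/n$. By Markov's inequality, this ratio is at most $10\bar N/n\le1/2$ with probability at least $0.9$.
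\end{proof}

\begin{lemma}\label{lem:oracle}
Let $\supp P$ be $(N,t)$-thin, let $|f|\le1$, and fix $f_0$. Suppose that $g$ satisfies $|\mu(g)|\le\eta\|\mu\|_1+B\|\mu\|_K$ for all $\mu$ on $\supp P$. Then
\[
\E\|\hat f_\lambda-f\|_P^2\le8\big(\eta^2+\lambda B^2+\|f-f_0-g\|_P^2\big)+(4\sigma^2+8)\frac{N+2t/\lambda}{n}.
\]
\end{lemma}

\begin{proof}
Take $n+1$ observations and define $H$ as above with $E=\supp P$. Let $\mathbf h$ and $\mathbf g$ be the vectors of values of $f-f_0$ and $g$. By the leave-one-out formula, the unclipped estimator computed without observation $i$ has error
\[
\frac{-((I-H)\mathbf h)_i+\sum_{j\ne i}H_{ij}\epsilon_j}{1-H_{ii}}
\]
at $x_i$. If $H_{ii}\le1/2$, its conditional mean square is at most $4((I-H)\mathbf h)_i^2+4\sigma^2(H^2)_{ii}$, and clipping does not increase it. Otherwise the clipped squared error is at most $4\le8H_{ii}$. Since $0\preceq H\preceq I$, exchangeability gives
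\[
(n+1)\,\E\|\hat f_\lambda-f\|_P^2\le4\,\E\,\mathbf h^\top(I-H)\mathbf h+(4\sigma^2+8)\,\E\tr H .
\]
Now $\mathbf h^\top(I-H)\mathbf h\le2\mathbf g^\top(I-H)\mathbf g+2\|\mathbf h-\mathbf g\|^2$. Apply the hypothesis to $\mu=\sum_ia_i\delta_{x_i}$, for which $\|\mu\|_1\le\sqrt{n+1}\|a\|$. By Cauchy--Schwarz,
\[
\mathbf g^\top(I-H)\mathbf g=\sup_{a\ne0}\frac{n\lambda\,(a^\top\mathbf g)^2}{a^\top\bK_Ea+n\lambda\|a\|^2}\le(n+1)\eta^2+n\lambda B^2 .
\]
Together with \eqref{eq:trace}, this proves the lemma.
\end{proof}

\subsection{Isotropic Kernels}

Here $K$ satisfies Assumption~\ref{as:iso}, and $\omega$ denotes the first $D$ coordinates of $\Omega$.

\begin{lemma}\label{lem:thin}
Let $1\le J\le k$.
\begin{enumerate}
\item The support of any $P\in\mcP_d$ is $(Ck^dJ^{D-d},\tau(k,J))$-thin.
\item If the polynomials of degree at most $\nu$, restricted to $E\subset\mcX$, form a space of dimension $O(\nu^d)$, then $E$ is $(Ck^d,\tau(k))$-thin.
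\end{enumerate}
\end{lemma}

\begin{proof}
Use the features $x\mapsto e^{i\omega\cdot x}$ in the space of square integrable complex random variables, viewed as a real Hilbert space. Consider a cube of side $J/k$ with center $x^0$, and put $\nu=\lceil e\sqrt DJ\rceil$. On the event $\varrho\le k$, approximate $e^{i\omega\cdot x}$ by its Taylor polynomial in $x$ at $x^0$ of degree $\nu-1$. On the cube, the error is at most
\[
(\varrho\sqrt DJ/k)^\nu/\nu!\le(\varrho/k)^\nu\le(\varrho/k)^J .
\]
On the event $\varrho>k$, approximate it by $0$. The mean squared error is at most $\tau(k,J)$. The approximant is a polynomial in $x$ of degree less than $\nu$ with coefficients in the Hilbert space, so it stays in a subspace of dimension at most $\nu^D$. Part~1 follows by covering the support with $A(k/J)^d$ cubes. For part~2, take $J=k$ and the single cube $\mcX$, and expand the approximant in a basis of the restricted polynomials.
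\end{proof}

The next lemma is the converse. It says that the kernel reproduces every function of bandwidth about $k$ at a cost of about $1/\tau(k)$. Its proof uses the familiar extrapolation of an analytic function by a polynomial \citep[see][]{demanet}, here in the frequency variable. For $b\ge2$, put
\[
\Delta_b(k)=b^{-D}\big(\tau(k)-\tau(bk)\big).
\]

\begin{lemma}\label{lem:band}
There are $c_0\in(0,1)$ and $C$, depending only on $D$, with the following property. Let $k\ge5$ and $\Delta_b(k)>0$, and let $g\in L_2(\R^D)$ be continuous with spectrum in $B_{c_0k}$. Then, for all $\mu$,
\[
|\mu(g)|^2\le Ck^D\|g\|_2^2\left(\frac{\|\mu\|_K^2}{\Delta_b(k)}+e^{-k}\|\mu\|_1^2\right).
\]
\end{lemma}

\begin{proof}
Let $I(\rho)$ be the average of $|\hat\mu|^2$ over $B_\rho$, and put $R=c_0k$. By Fourier inversion, Cauchy--Schwarz and Plancherel, $|\mu(g)|^2\le Ck^D\|g\|_2^2I(R)$. We claim that
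\begin{equation}\label{eq:extrap}
\min(1,\rho/k)^{2k}\big(I(R)-e^{-k}\|\mu\|_1^2\big)\le Cb^DI(\rho)\qquad\text{for }0<\rho\le bk .
\end{equation}
For $\rho\ge R$ this follows from $I(R)\le(\rho/R)^DI(\rho)$.

Let $\rho<R$ and $\nu=\lfloor k\rfloor$. Every polynomial $p$ of degree at most $\nu$ satisfies
\begin{equation}\label{eq:growth}
\sup_{B_R}|p|\le(C_0R/\rho)^\nu\Big(\frac1{|B_\rho|}\int_{B_\rho}|p|^2\Big)^{1/2}
\end{equation}
with some $C_0\ge1$. To see this, expand $p$ in products of Legendre polynomials on the cube inscribed in $B_\rho$. There are at most $2^{\nu D}$ terms, and the normalized Legendre polynomial of degree $i$ on $[-1,1]$ is bounded by $(4\max(1,|t|))^i$ at $t\in\R$.

Take for $p$ the Taylor polynomial of $\hat\mu$ at $0$ of degree $\nu-1$. Then $|\hat\mu(\xi)-p(\xi)|\le(e\sqrt D\|\xi\|/\nu)^\nu\|\mu\|_1$. Using this on $B_\rho$ and on $B_R$, together with \eqref{eq:growth} and $\nu\ge k/2$, we get
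\[
I(R)^{1/2}\le(C_0c_0k/\rho)^\nu I(\rho)^{1/2}+2\,(2e\sqrt DC_0c_0)^\nu\|\mu\|_1 .
\]
Choose $c_0=(2e^2\sqrt DC_0)^{-1}$. Then $I(R)\le2(k/\rho)^{2k}I(\rho)+8e^{-2\nu}\|\mu\|_1^2$, and $8e^{-2\nu}\le e^{-k}$. This proves \eqref{eq:extrap}.

Given $\varrho=\rho>0$, the vector $\omega$ has density proportional to $(\rho^2-\|\omega\|^2)^{-1/2}$ on $B_\rho$, which is at least $c$ times the uniform density. Hence
\[
\E[I(\varrho);\varrho>0]\le C\,\E|\hat\mu(\omega)|^2=C\|\mu\|_K^2 .
\]
Also
\[
\E[\min(1,\varrho/k)^{2k};\,0<\varrho\le bk]\ge\tau(k)-\mbP(\varrho>bk)\ge\tau(k)-\tau(bk).
\]
Integrating \eqref{eq:extrap} against the law of $\varrho$ gives $I(R)\le C\|\mu\|_K^2/\Delta_b(k)+e^{-k}\|\mu\|_1^2$.
\end{proof}

If $K$ has order $q$ and $b$ is as in \eqref{eq:order}, then, since $1\le q(k)\le k$, for all large $k$
\begin{equation}\label{eq:drop}
\tau(bk)\le\tau(bk,bq(k))\le e^{-q(k)}\tau(k),\qquad\Delta_b(k)\ge\tfrac12b^{-D}\tau(k).
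\end{equation}

\subsection{Proof of Proposition~\ref{prop:examples}}

(1) Since $\varrho$ is not almost surely zero, $\tau(k)\ge k^{-3k}$ for large $k$. Fix $\eta\in(1/\gamma,1)$ and $b=3/(1-\eta)$. For large $k$,
\[
\tau(bk)\le\mbP(\varrho>k^\eta)+k^{-2b(1-\eta)k}\le2k^{-6k}\le e^{-k}\tau(k).
\]
This also shows $\log(1/\tau(k))\asymp k\log k$.

(2) With $q=k^\gamma$, we have $\tau(k)\ge\mbP(\varrho>k)\ge e^{-Cq}$ and
\[
\tau(bk,bq)\le\mbP(\varrho>bk/2)+4^{-bq}\le e^{-c(b/2)^\gamma q}+4^{-bq}.
\]
Take $b$ large. For the inverse multiquadric, $\varrho^2=2G\|Z\|^2$ with independent $G\sim\mathrm{Gamma}(s,1)$ and $Z\sim N(0,I)$. So $\mbP(\varrho>R)$ lies between the product and the sum of $\mbP(2G>R)$ and $\mbP(\|Z\|^2>R)$, which gives $\gamma=1$.

(3) Let $\Phi(t)=\max(t,0)^{1+a}$, $p=\Phi'(\log3k)$ and $J=3q(k)$, so that $J\ge p$ for large $k$. By convexity, $\mbP(\varrho>3kt)\le Ce^{-\Phi(\log3k)}t^{-p}$ for $0<t\le1$. Therefore
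\[
\tau(3k,J)=\int_0^12Jt^{2J-1}\mbP(\varrho>3kt)\,dt\le Ce^{-\Phi(\log3k)}\le C\,3^{-(1+a)(\log k)^a}\tau(k).
\]
This gives \eqref{eq:order} with $b=3$. \qed

\section{Target-Only KRR Results}

\subsection{Comparison to Previous Work}\label{app:compare}

For the Gaussian kernel, Theorem~\ref{thm:rate} uses $\log(1/\lambda)\asymp n^{1/(2\alpha+D)}\log n$. Theorem~1 of \citet{lin24} prescribes $\log(1/\lambda)\asymp n^{2/(2\alpha+D)}$. For the uniform distribution on the cube, that choice of $\lambda$ is too small.

To see this, let $k=n^\eta$ with $\frac1{2\alpha+D}<\eta<\min(\frac2{2\alpha+D},\frac1D)$. Apply Proposition~\ref{prop:peak} below with $E=\mcX$, which is $(Ck^D,\tau(bk))$-thin. Take $\lambda_*=e^{-k}\tau(k)k^{-D}\ge k^{-4k}$, and take the translates of $\prod_i\sinc(c_0k\xi_i/\sqrt D)$ as peaks. For large $n$ the prescribed $\lambda$ is below $\lambda_*$. So, with probability at least $0.8$, the conditional variance at a random point is at least $cn^{\eta D-1}$. This exceeds $n^{-2\alpha/(2\alpha+D)}$ by a power of $n$.

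\subsection{Proof of the Exact Rate (Theorem~\ref{thm:rate})}\label{app:rate}

This proof and the next two use Propositions~\ref{prop:approx}--\ref{prop:two}, which are stated and proved in Appendix~\ref{app:props}. Write $k=k_n$ and $q=q(k)$, and let $n$ be large.

\emph{Upper bound.} By Lemma~\ref{lem:thin} at $(bk,bq)$ and by \eqref{eq:drop}, $\supp P$ is $(Ck^dq^{D-d},\tau(k))$-thin. Take $\lambda=\tau(k)k^{-d}$. Lemma~\ref{lem:oracle} with $g=f$ and Proposition~\ref{prop:approx} give
\[
\E\|\hat f_\lambda-f\|_P^2\le C\big(k^{-2\alpha}+k^dq^{D-d}/n\big)\le Ck^{-2\alpha}.
\]
On a round $d$-sphere, part~2 of Lemma~\ref{lem:thin} removes the factor $q^{D-d}$; this is the rank reduction of \citet{altschuler23}. Choosing $k=n^{1/(2\alpha+d)}$ instead then proves Remark~\ref{rem:sphere}.

\emph{Lower bound.} Let $J$ be the largest power of two not exceeding $q/(2C_2)$. Take $P$, $W$ and $\lambda_*$ from Proposition~\ref{prop:cluster}. Then $|W|\asymp k^dq^{D-d}=nk^{-2\alpha}=o(n)$. By \eqref{eq:drop} and $q\to\infty$,
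\[
\lambda_*\ge\tfrac12b^{-D}e^{-q/2}\tau(k)k^{-d}\ge\tau(bk)(bk)^{-d}.
\]
Proposition~\ref{prop:two}, with $bk$ in place of $k$, $E=W$ and $|\Lambda|=1$, gives $\mcR_n\ge c\min(k^{-2\alpha},|W|/n)\ge ck^{-2\alpha}$. \qed

\subsection{Proof for Smooth Manifolds (Theorem~\ref{thm:manifold})}

\emph{Step 1: the manifold.} After permuting coordinates, there is an open box $U'\times U''\subset(0,1)^D$ in which $\mcM_0$ is the graph $v=\phi(u)$ of a smooth map $\phi:U'\to U''$. Fix a closed cube $U\subset U'$ and a cutoff $\chi_0\in C_c^\infty(U')$ equal to $1$ on $U$. Polynomials are dense in $C^\infty(U')$. So replacing $\phi$ by $\phi+\chi_0(\wp-\phi)$, for a suitable polynomial map $\wp$, is an arbitrarily small perturbation.

Choose disjoint cubes $Q_0,U_1,U_2,\dots$ in $U$, where $U_j$ has side $8\ell_j$ and $\ell_j=cj^{-2}$. Let $\chi_j$ be rescaled copies of one smooth cutoff, supported in $U_j$ and equal to $1$ on the concentric cube of side $4\ell_j$. For $l=1,\dots,D-d$, add to the $l$th component of the map the function
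\[
\sum_{j\ge j_0}e^{-j^2}\chi_j(u)\cos(8^{jl}u_1).
\]
Derivatives of order $r$ of the $j$th term are $O(e^{-j^2}8^{jDr})$. So the sum is smooth, and it tends to $0$ in $C^\infty$ as $j_0\to\infty$. For large $j_0$ this defines $\mcM$.

The uniform distribution $P$ on $\mcM$ lies in $\mcP_d$ for a suitable $A$. On the graph over $U$, its density with respect to $du$ is bounded above and below. The graph $Q$ of $\wp$ over $Q_0$ is as required in Proposition~\ref{prop:two}.

\emph{Step 2: peaks.} Let $n$ be large, and put
\[
k=k_n,\quad q=k^\gamma,\quad j=\lceil\log_2k\rceil,\quad J=\lfloor q/j^5\rfloor,\quad c_1=\frac{c_0}{2\sqrt D},\quad\nu=\lfloor c_1k\ell_j/e\rfloor\asymp k/j^2 .
\]
Let $E$ be the graph over the cube of side $2\ell_j$ concentric with $U_j$, so that $P(E)\asymp j^{-2d}$. Fix $x^0=(u^0,v^0)\in E$ and write $\xi=x-x^0$. The polynomial $z_l(x)=e^{j^2}(v_l-\wp_l(u))$ satisfies
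\begin{equation}\label{eq:cos}
z_l(x)=\cos(8^{jl}u_1)\qquad\text{for }x\in\mcM\text{ with }\|\xi\|_\infty\le\ell_j .
\end{equation}
Let $\mathsf T_i$ be the Chebyshev polynomials, let $\theta_l=8^{jl}u_1^0$, and define
\[
p_l(z)=\frac1{\Sigma_l}\sum_{i=0}^J\cos(i\theta_l)\,\mathsf T_i(z),\qquad\Sigma_l=\sum_{i=0}^J\cos^2(i\theta_l).
\]
Since $\max(|\cos\theta|,|\cos2\theta|)\ge1/2$ for every $\theta$, we have $\Sigma_l\ge\max(1,J/16)$. Set
\[
g(x)=h(x)\prod_{i=1}^D\sinc(c_1k\xi_i),\qquad h(x)=\prod_{i=1}^D\sinc(c_1k\xi_i/\nu)^\nu\prod_{l=1}^{D-d}p_l(z_l(x)).
\]
Then $g(x^0)=1$, and $g$ has spectrum in $B_{c_0k}$.

From $|\mathsf T_i(z)|\le(2\max(1,|z|))^i$ we get $\prod_l|p_l(z_l(x))|\le e^{CJj^2}\max(1,\|\xi\|_\infty)^{CJ}$ on $\R^D$. For $\|\xi\|_\infty\ge\ell_j$, the first product in $h$ is at most $e^{-\nu}(\ell_j/\|\xi\|_\infty)^\nu$. Since $Jj^2\le q/j^3=o(\nu)$, it follows that $|h|\le e^{CJj^2}$ everywhere and $|h|\le e^{-\nu/2}$ for $\|\xi\|_\infty\ge\ell_j$. The first bound gives $k^D\|g\|_2^2\le e^{o(q)}$. The second bound and \eqref{eq:cos} give
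\[
\|g\|_P^2\le e^{-\nu}+C\int_{\R^d}\prod_{i=1}^d\sinc^2(c_1k\xi_i)\prod_{l=1}^{D-d}p_l\big(\cos(8^{jl}u_1)\big)^2\,du .
\]
Each $p_l(\cos\theta)^2$ is a trigonometric polynomial of degree at most $2J$, with mean at most $1/\Sigma_l\le16/J$. The product over $l$ has frequencies $\sum_la_l8^{jl}$ with integers $|a_l|\le2J<8^j$. Unless all $a_l$ vanish, such a frequency is a nonzero multiple of $8^j$. It then lies outside the spectrum $[-2c_1k,2c_1k]$ of the first factor and contributes nothing to the integral. Only the product of the means remains, so
\[
\|g\|_P^2\le Ck^{-d}J^{-(D-d)} .
\]

\emph{Step 3: conclusion.} Let $\lambda_*=e^{-q}\tau(k)k^{-d}$. By Lemma~\ref{lem:thin} and \eqref{eq:drop}, $E$ is $(Ck^dq^{D-d},e^{-q}\tau(k))$-thin. In Proposition~\ref{prop:peak} we therefore have
\[
\bar N\le Cj^{2d}k^dq^{D-d}=o(n),\qquad G\bar N\big(\lambda_*/\Delta_b(k)+e^{-k}\big)\le e^{-q+o(q)}\to0 .
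\]
So $E$ has variance $V$ at $\lambda_*$, with $V=ck^dJ^{D-d}/n\ge ck^{-2\alpha}j^{-5(D-d)}$. Also $\lambda_*\ge\tau(bk)(bk)^{-d}$ by \eqref{eq:drop}. Proposition~\ref{prop:two}, with $bk$ in place of $k$, gives the lower bound
\[
c\,|\Lambda|^{-2}j^{-2d-5(D-d)}k^{-2\alpha}.
\]
Since $j\asymp\log n$ and $k=n^{1/(2\alpha+d_\gamma)}$, the theorem follows. \qed

\subsection{Proof of the Impossibility Result (Theorem~\ref{thm:impossible})}

\emph{Case 1: $\liminf_{k\to\infty}\tau(2k)/\tau(k)=0$.} Fix $\alpha$ and a power of two $J$. There are arbitrarily large $k$ with $\tau(2k)\le2^{-D-1}e^{-C_2J}\tau(k)$. For such $k$, apply Proposition~\ref{prop:cluster} with $b=2$ and $n=\lceil k^{2\alpha+d}J^{D-d}\rceil$. Then $\lambda_*\ge\tau(2k)k^{-d}$ and $|W|/n\asymp k^{-2\alpha}$. Proposition~\ref{prop:two}, with $2k$ in place of $k$, gives $\mcR_n\ge ck^{-2\alpha}$ with $c$ independent of $J$. Thus
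\[
\limsup_nn^{\frac{2\alpha}{2\alpha+d}}\mcR_n\ge c\,J^{\frac{2\alpha(D-d)}{2\alpha+d}} .
\]
Since $J$ is arbitrary, the first alternative holds.

\emph{Case 2: $\liminf_{k\to\infty}\tau(2k)/\tau(k)>0$.} Then $\tau(k)\ge ck^{-a}$ for some $a>0$. Since $\tau(k)\to0$, we have $\tau(k)=2^D\sum_{i\ge0}\Delta_2(2^ik)$. So there are arbitrarily large $k$ with $\Delta_2(k)\ge k^{-a-1}$. For such $k$, apply Proposition~\ref{prop:cluster} with $J=1$, $b=2$, $P=\Unif(W)$ and $n=\lceil k^{2a+2+4d}\rceil$. Then $|W|\asymp k^d$ and $ck^{-a-1-d}\le\lambda_*\le1$. Take $f\equiv1/2$, which lies in every $\mcF_\alpha$. Clipping leaves an error $e$ with absolute value at least $\min(|e|,1/2)$.

Let $\lambda\le\lambda_*$. With probability at least $0.8$, the unclipped error at a random point is conditionally Gaussian with variance at least $ck^d/n$. So the risk is at least $ck^d/n$.

Let $\lambda>\lambda_*$. The vector of conditional biases at the sample points is $-\frac12n\lambda(\bK+n\lambda I)^{-1}\mathbf1$. Since $\bK\preceq nI$, one of its entries has absolute value at least $\lambda/(2+2\lambda)\ge\lambda_*/4$. That point has mass $1/|W|$, and the noise is symmetric. So the risk is at least $c\lambda_*^2/|W|\ge ck^{-2a-2-3d}\ge ck^d/n$.

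Hence $\mcR_n\ge cn^{-1+\delta}$ for infinitely many $n$, where $\delta=d/(2a+2+4d)$. \qed

\subsection{Proof of the Adaptive Rate (Theorem~\ref{thm:universal})}

We prove more. For every fixed $f_0$, every $f$ with $|f|\le1$ and every $g\in\mcF_\alpha$, the validated estimator satisfies
\begin{equation}\label{eq:robust}
\E\|\hat f-f\|_P^2\le C\big(n^{-\frac{2\alpha}{2\alpha+d}}+\|f-f_0-g\|_P^2\big).
\end{equation}
The theorem is the case $f_0=0$, $g=f$. The risk never exceeds $4$, so we may assume that $n$ is large.

\emph{Estimation error.} Use the feature map $x\mapsto(2^{-(j+|\beta|)^2/2}\phi_{j,a,\beta}(x))_{j,a,\beta}$. For given $j$, at most $3^DA2^{jd}$ of the functions $\chi(2^j\cdot-a)$ are nonzero somewhere on $\supp P$. So the number of coordinates with $j+|\beta|\le\ell$ that do not vanish on $\supp P$ is at most
\[
\sum_{j\le\ell}3^DA2^{jd}(\ell-j+1)^D\le C2^{\ell d}.
\]
At any $x$, the squares of the coordinates with $j+|\beta|>\ell$ sum to at most $2^D\sum_{i>\ell}(i+1)^D2^{-i^2}\le C2^{-\ell^2}$. Thus $\supp P$ is $(C2^{\ell d},C2^{-\ell^2})$-thin.

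\emph{Approximation error.} Let $p=\lceil\alpha\rceil-1$, and let $g_a$ be the Taylor polynomial of $g$ of degree $p$ at $2^{-j}a$. The function $\sum_a\chi(2^jx-a)g_a(x)$, summed over $a\in\{0,\dots,2^j\}^D$, is within $C2^{-j\alpha}$ of $g$ on $\mcX$. It is a combination of at most $C2^{jD}$ functions $\phi_{j,a,\beta}$ with $|\beta|\le p$, with coefficients bounded by $1$. By Cauchy--Schwarz,
\[
|\mu(g)|\le C2^{-j\alpha}\|\mu\|_1+B\|\mu\|_{K^\star},\qquad B^2=C2^{jD+(j+p)^2}.
\]
Choose $j=\lceil(\log_2n)/(2\alpha+d)\rceil$, $\ell=j+p+\lceil\alpha+D/2\rceil$ and $\lambda=2^{-\ell^2}$. Then $\lambda\in\Lambda_n$ and $\lambda B^2\le C2^{-2j\alpha}$. By Lemma~\ref{lem:oracle}, applied to the training half, this candidate satisfies \eqref{eq:robust}.

\emph{Validation.} Condition on the training half. Let $e_\lambda=\|\hat f_\lambda-f\|_P^2$, and let $Z_\lambda$ be the average of $(y-\hat f_\lambda(x))^2-(y-f(x))^2$ over the validation half. Since $|\hat f_\lambda-f|\le2$, the variable $Z_\lambda$ has mean $e_\lambda$ and variance at most $Ce_\lambda/n$. Put $Y=\sum_\lambda(Z_\lambda-e_\lambda)^2/(2e_\lambda)$, omitting terms with $e_\lambda=0$. Then $\E Y\le C|\Lambda_n|/n$, and $|Z_\lambda-e_\lambda|\le e_\lambda/2+Y$ for all $\lambda$. The minimizer $\hat\lambda$ of $Z_\lambda$ therefore satisfies $e_{\hat\lambda}\le3e_\lambda+4Y$ for every $\lambda\in\Lambda_n$. As $|\Lambda_n|/n=o(n^{-2\alpha/(2\alpha+d)})$, \eqref{eq:robust} follows. \qed

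\subsection{Propositions}\label{app:props}

Throughout this subsection $K$ satisfies Assumption~\ref{as:iso}.

\begin{proposition}[Approximation]\label{prop:approx}
Let $K$ have an order. For all large $k$, all $P\in\mcP_d$, all $f\in\mcF_\alpha$ and all $\mu$ on $\supp P$,
\[
|\mu(f)|\le Ck^{-\alpha}\Big(\|\mu\|_1+\big(k^d/\tau(k)\big)^{1/2}\|\mu\|_K\Big).
\]
\end{proposition}

\begin{proof}
Let $\varphi$ be a real Schwartz function such that $\int\varphi(x)e^{-i\xi\cdot x}dx$ equals $1$ on $B_{c_0/2}$ and $0$ outside $B_{c_0}$. Put $\varphi_k=k^D\varphi(k\,\cdot)$. All moments of $\varphi$ of positive order vanish, so Taylor's theorem gives $\|f-\varphi_k*f\|_\infty\le Ck^{-\alpha}$.

For $0\le j\le j_*=\lceil\log_4k\rceil$, let $k_j=2^{-j}k\ge\sqrt k/2$ and $F_j=\varphi_{k_j/2}*f$. Put $h_j=F_j-F_{j+1}$ for $j<j_*$ and $h_{j_*}=F_{j_*}$. Then
\[
\Big\|f-\sum_jh_j\Big\|_\infty\le Ck^{-\alpha},\qquad\|h_j\|_\infty\le C4^{j\alpha}k^{-\alpha},\qquad\varphi_{k_j}*h_j=h_j .
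\]
We localize each piece near the support. Let $E_j\subset\R^D$ be the set of points within sup-distance $2^j/k_j$ of $\supp P$, and put $g_j=\varphi_{k_j}*(h_j\mathbf1_{E_j})$. On $\supp P$,
\[
|h_j-g_j|\le\|h_j\|_\infty\int_{\|z\|_\infty>2^j}|\varphi|\le C2^{-j}k^{-\alpha}.
\]
Hence $|\mu(f)|\le Ck^{-\alpha}\|\mu\|_1+\sum_j|\mu(g_j)|$.

The volume of $E_j$ is at most $Ak_j^d(3\cdot2^j/k_j)^D$. By Young's inequality, $k_j^{D/2}\|g_j\|_2\le C2^{aj}k^{d/2-\alpha}$ with $a=2\alpha+D/2$. Since $g_j$ has spectrum in $B_{c_0k_j}$, Lemma~\ref{lem:band} and \eqref{eq:drop} give
\[
|\mu(g_j)|\le C2^{aj}k^{d/2-\alpha}\big(\tau(k_j)^{-1/2}\|\mu\|_K+e^{-\sqrt k/4}\|\mu\|_1\big).
\]
The terms in $\|\mu\|_1$ sum to at most $Ck^{-\alpha}\|\mu\|_1$. Because $q\to\infty$, \eqref{eq:drop} gives $\tau(bk')\le b^{-2a-2}\tau(k')$ for all $k'\ge\sqrt k/2$ once $k$ is large. Iterating, $\tau(k)\le C4^{-(a+1)j}\tau(k_j)$. So $\sum_j2^{aj}\tau(k_j)^{-1/2}\le C\tau(k)^{-1/2}$, which completes the proof.
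\end{proof}

We say that \emph{$E$ has variance $V$ at $\lambda_*$} if $\|w_{\lambda_*}(x)\|^2\ge V$ with probability at least $0.8$, where $x\sim P(\cdot\mid E)$ is independent of the sample. On that event, $\|w_\lambda(x)\|^2\ge V$ for all $\lambda\le\lambda_*$.

\begin{proposition}[Peaks force variance]\label{prop:peak}
Let $E$ be $(N_1,t)$-thin and $\bar N=(N_1+2t/\lambda_*)/P(E)$, and let $k\ge5$. Suppose that every $x\in E$ has a \emph{peak}: a real continuous function $g_x$ with spectrum in $B_{c_0k}$ such that
\[
g_x(x)=1,\qquad k^D\|g_x\|_2^2\le G,\qquad\|g_x\|_P^2\le1/N .
\]
There is $C_1$ such that, if $n\ge20\bar N$ and $C_1G\bar N(\lambda_*/\Delta_b(k)+e^{-k})\le1$, then $E$ has variance $N/(40n)$ at $\lambda_*$.
\end{proposition}

\begin{proof}
Write $w=w_{\lambda_*}(x)$. By Lemma~\ref{lem:lev} and \eqref{eq:s}, with probability at least $0.9$,
\[
\|\mu_x\|_K^2\le20\bar N\lambda_*,\qquad\|\mu_x\|_1\le1+\sqrt n\|w\|\le6\sqrt{\bar N}.
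\]
For large $C_1$, Lemma~\ref{lem:band} then gives $|\mu_x(g_x)|\le1/2$. Hence $\sum_iw_ig_x(x_i)\ge1/2$. By Markov's inequality, $\sum_ig_x(x_i)^2\le10n/N$ with probability at least $0.9$. On both events, Cauchy--Schwarz gives $\|w\|^2\ge N/(40n)$.
\end{proof}

The next construction uses the classical fact that a Cantor set of small dimension can have positive logarithmic capacity.

\begin{proposition}[A thin set with many degrees of freedom]\label{prop:cluster}
Let $Q=[3/4,1]^d\times\{0\}$. There is $C_2$ such that, for every $J\in\{1,2,4,\dots\}$ and $k\ge C_2J$, there is a finite set $W$ with $|W|\asymp k^dJ^{D-d}$ and the following properties. The distribution $P=\frac12\Unif(Q)+\frac12\Unif(W)$ lies in $\mcP_d$. If $n\ge40|W|$ and $\Delta_b(k)>0$, then $W$ has variance $c|W|/n$ at
\[
\lambda_*=e^{-C_2J}\Delta_b(k)\,k^{-d}.
\]
The same conclusions hold for $P=\Unif(W)$.
\end{proposition}

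\begin{proof}
Let $\vartheta=4^{-D}$, $J=2^l$ and $Z=\{\sum_{i=1}^le_i\vartheta^i:e_i\in\{0,1\}\}\subset[0,1/3]$. Fix $z\in Z$. Exactly $J2^{-i}$ points of $Z$ first differ from $z$ in digit $i$, and they are at distance at least $\vartheta^i/2$ from it. Hence
\begin{equation}\label{eq:cap}
\prod_{z'\in Z\setminus\{z\}}|z-z'|\ge\prod_{i\ge1}(\vartheta^i/2)^{J2^{-i}}=(\vartheta^2/2)^J .
\end{equation}
Put $r=10D^{3/2}J/(\vartheta c_0k)$, which is at most $1/4$ for large $C_2$. Let $W\subset[0,1/2]^D$ be the union of the clusters
\[
r(a,0)+rZ^D,\qquad a\in\{0,\dots,\lfloor1/(2r)\rfloor-1\}^d .
\]
Then $|W|\asymp r^{-d}J^D\asymp k^dJ^{D-d}$.

\emph{Covering numbers.} For every $i\ge0$, $Z^D$ is covered by $2^{iD}=\vartheta^{-i/2}$ cubes of side $\vartheta^i$. So, for $\varepsilon\le r$, each cluster is covered by $2^D(r/\varepsilon)^{1/2}\le2^D(r/\varepsilon)^d$ cubes of side $\varepsilon$, and $W$ by $2^D\varepsilon^{-d}$ such cubes. For $r<\varepsilon\le1$, at most $\varepsilon^{-d}$ cubes are needed, because $W\subset[0,1/2]^d\times[0,r]^{D-d}$. The set $Q$ needs at most $\varepsilon^{-d}$ more. Thus $P\in\mcP_d$.

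\emph{Peaks.} Fix $x^0\in W$ and put $\zeta=(x-x^0)/r$. Let $p(\zeta)$ be the product of univariate Lagrange polynomials that equals $1$ at $x^0$ and $0$ at the other points of its cluster. By \eqref{eq:cap}, $|p(\zeta)|\le(2\vartheta^{-2}(1+\|\zeta\|_\infty))^{DJ}$. Define
\[
g(x)=p(\zeta)\prod_{i=1}^D\sinc(5\zeta_i/\vartheta)^{2DJ}.
\]
By the choice of $r$, its spectrum lies in $B_{c_0k}$. Moreover,
\[
|g|\le e^{CJ}\ \text{ if }\|\zeta\|_\infty\le1/2,\qquad|g|\le(4\|\zeta\|_\infty)^{-DJ}\ \text{ if }\|\zeta\|_\infty\ge1/2 .
\]
It follows that $k^D\|g\|_2^2\le(kr)^De^{CJ}\le e^{CJ}$.

On a cluster whose index differs from that of $x^0$ by $a\ne0$, we have $\|\zeta\|_\infty\ge\|a\|_\infty/2$. So
\[
\sum_{x\in W}g(x)^2\le1+J^D\sum_{a\in\Z^d\setminus\{0\}}(2\|a\|_\infty)^{-2DJ}\le C .
\]
On $Q$ we have $\|\zeta\|_\infty\ge1/(4r)$, so $g^2\le r^{2DJ}\le r^dJ^{-D}\le1/|W|$. Hence $\|g\|_P^2\le C/|W|$ for both choices of $P$.

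\emph{Conclusion.} The set $W$ is $(|W|,0)$-thin. So in Proposition~\ref{prop:peak} we have $\bar N\le2|W|$ and $C_1G\bar N\le e^{CJ}k^d$, with $C$ depending only on $D$. Its condition follows from $e^{CJ}(e^{-C_2J}+k^de^{-k})\le1$, which holds for large $C_2$ because $k\ge C_2J$.
\end{proof}

\begin{proposition}[One ridge parameter for two regions]\label{prop:two}
Let $Q=\{(u,\wp(u)):u\in Q_0\}\subset\mcX$, where $Q_0\subset\R^d$ is a cube and $\wp$ is a polynomial map. Suppose that $P(Q)>0$ and that $u$ has a bounded density under $P(\cdot\mid Q)$. Suppose also that $E$ has variance $V$ at $\lambda_*$, and that $\lambda_*\ge\tau(k)k^{-d}$ and $n\ge Ck^d$ for some $k\ge1$. Then, for every finite $\Lambda\subset(0,\infty)$ and every base hypothesis whose law does not depend on $f$,
\[
\sup_{f\in\mcF_\alpha}\E\min_{\lambda\in\Lambda}\|\hat f_\lambda-f\|_P^2\ge c\,P(E)\,|\Lambda|^{-2}\min(k^{-2\alpha},V).
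\]
The constants depend on $P$ only through $Q$, $P(Q)$ and the density bound.
\end{proposition}

\begin{proof}
Split $Q_0$ into $L^d$ congruent cells, where $L=\lceil C'k\rceil$ and $C'$ is chosen below. Let $\psi_a(u)$ be rescaled copies of one smooth function with values in $[0,1]$, with $\psi_a$ supported inside cell $a$. Choose that function so that $\sum_a\psi_a(u)=1$ with probability at least $0.9$ under $P(\cdot\mid Q)$. Draw
\[
f(u,v)=\varepsilon_0L^{-\alpha}\sum_a\theta_a\psi_a(u),\qquad\theta_a\text{ i.i.d.\ uniform on }[-1,1].
\]
For a small constant $\varepsilon_0$, we have $f\in\mcF_\alpha$ and $|f|\le1/2$.

Draw test points $x\sim P(\cdot\mid Q)$ and $x'\sim P(\cdot\mid E)$ independently of everything else, and let $a$ be the cell of $x$. Polynomials of degree $\nu$ restrict on $Q$ to polynomials in $u$ of degree $O(\nu)$. So $Q$ is $(Ck^d,\tau(k))$-thin by Lemma~\ref{lem:thin}. Each of the following three events has probability at least $0.9$:
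\begin{itemize}
\item $\|w_\lambda(x)\|^2\le Ck^d/n$ for all $\lambda\ge\lambda_*$, by Lemma~\ref{lem:lev}, \eqref{eq:s} and monotonicity;
\item at most $CnL^{-d}$ sample points have their $u$-coordinate in cell $a$, by Markov's inequality and the density bound;
\item $\psi_a=1$ at $x$.
\end{itemize}
With probability at least $1/2$, all three hold and also $\|w_\lambda(x')\|^2\ge V$ for all $\lambda\le\lambda_*$. Condition on covariates and test points in this event, and on $f_0$. Let $e_\lambda$ be the error of \eqref{eq:est} before clipping. It is an affine function of $\theta$ and of the noise.

If $\lambda>\lambda_*$, Cauchy--Schwarz gives $|\sum_iw_{\lambda,i}(x)\psi_a(x_i)|^2\le Ck^dL^{-d}\le1/4$ for large $C'$. The coefficient of $\theta_a$ in $e_\lambda(x)$ then has absolute value at least $\varepsilon_0L^{-\alpha}/2$. So $e_\lambda(x)$ has a density bounded by $Ck^\alpha$.

If $\lambda\le\lambda_*$, then $e_\lambda(x')$ contains an independent Gaussian term of variance at least $\sigma^2V$. So it has a density bounded by $CV^{-1/2}$.

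Put $\eta=c|\Lambda|^{-1}\min(k^{-\alpha},V^{1/2})$, with $c\le1/2$ small. By a union bound, with conditional probability at least $1/2$, every $\lambda\in\Lambda$ has $\max(|e_\lambda(x)|,|e_\lambda(x')|)\ge\eta$. Since $|f|\le1/2$ and $\eta\le1/2$, this remains true after clipping. Finally,
\[
\min_{\lambda\in\Lambda}\|\hat f_\lambda-f\|_P^2\ge\tfrac12P(Q)P(E)\ \E_{x,x'}\min_{\lambda\in\Lambda}\big[(\hat f_\lambda-f)^2(x)+(\hat f_\lambda-f)^2(x')\big].
\]
The right side has expectation at least $P(Q)P(E)\eta^2/8$. The supremum over $f$ is at least the average over $\theta$.
\end{proof}

\section{Transfer Learning Results}

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:transfer}}

Part~1 uses the reduction to two subproblems of \citet{lin24}. Take $P$ uniform on $[0,1]^d\times\{0\}$. If $f_S=f_T\in\mcF_{m_0}$, we have one regression problem with $n_S+n_T\le2n_S$ observations. If $f_S=0$ and $f_T\in\mcF_m$, the source sample carries no information about $f_T$. The lower bound of \citet{stone} for these two problems gives the two terms of $r$.

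For part~3, take $f_S=0$ and $f_T\in\mcF_m$. Then $\hat f_S$ is independent of the target sample, and its law does not depend on $f_T$. The output $\hat f_T$ is one of $|\Lambda_T|$ estimators \eqref{eq:est}, each computed from $\lceil n_T/2\rceil$ observations with base hypothesis $\hat f_S$. Theorem~\ref{thm:manifold} with $\gamma=1$ gives the claim. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:transfer}}

Condition on the source sample. Apply \eqref{eq:robust} with $f=f_T$, $f_0=\hat f_S$, $g=f_T-f_S$ and $\alpha=m$. Since $f-f_0-g=f_S-\hat f_S$,
\[
\E\|\hat f_T-f_T\|_P^2\le C\Big(n_T^{-\frac{2m}{2m+d}}+\E\|\hat f_S-f_S\|_P^2\Big).
\]
By Theorem~\ref{thm:universal}, the last expectation is at most $Cn_S^{-2m_0/(2m_0+d)}$. \qed

\end{document}
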